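# The worst-case cost of a nonparametric function in repeated measures likelihoods

Claude

*Autonomous unpublished manuscript*

**Summary.** When a likelihood contains several evaluations of one smooth function, its finite-dimensional parameter is known to be efficiently estimable under invertibility conditions on the information for the function. We ask what can be guaranteed uniformly without such conditions, for a parameter in a compact set and a function in a Hölder ball of exponent $s>1$. For likelihoods that are smooth to second order, and any covariate distribution, we construct an estimator whose error is at most the Hellinger modulus at a multiple of $n^{-2s/(4s+1)}$. Suppose further that the likelihood is analytic and that the evaluation points have a conditional density bounded away from 0. Then $n^{1+1/(4s)}$ clusters, up to logarithms, match within a factor 2 the worst-case accuracy of $n$ clusters with the function known to be constant. This exponent, which is $9/8$ for two derivatives, cannot be lowered. In a Gaussian random-effects model with a nonparametric loading, the efficient information for the error variance is bounded below, yet under a uniform design the minimax rate is $n^{-2s/(4s+1)}$ up to logarithms. The same rate holds for a probit regression coefficient. In the Gaussian model we also find the exact order of nuisance information that restores the rate $n^{-1/2}$.

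*Keywords*: Clustered data; Generalized linear mixed models; Hellinger modulus; Minimax lower bound; Semiparametric information bound; Singular information

## 1. Introduction

This paper determines how much accuracy can be lost when an unknown constant in a likelihood for clustered data is replaced by a smooth function, evaluated once for each member of the cluster. Lin and Carroll (2006) formulated this class of problems and gave profile kernel and backfitting estimators that attain the semiparametric information bound. Their theory concerns a fixed true value. It divides by a local information $\Omega(z)$ for the function, and it assumes unique solutions for an iteration and for two integral equations, their (6) and (7).

These assumptions all concern the nuisance function. One might hope to drop them when only the parameter is wanted, at least if its own information is bounded below and the function is smooth enough. We show that, for uniform statements, no finite amount of smoothness permits this, and we find the rate that replaces $n^{-1/2}$. Three examples show how the assumptions can fail.

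### 1.1. Example 1

In a matched case–control study the conditional likelihood involves a function $\theta$ only through differences $\theta(Z_{ij})-\theta(Z_{ik})$. Constants lie in the null space of the information operator, and $\theta$ is not identified.

### 1.2. Example 2

Let $b_i$ and $e_{ij}$ be independent standard normal variables, and let

$$Y_{ij}=\theta(Z_{ij})\,b_i+\beta^{1/2}e_{ij},\qquad j=1,\dots,m. \tag{1}$$

This is the one-component version of a standard model for sparse functional data (Yao *et al.*, 2005), with error variance $\beta$. For constant $\theta$ it is the random-intercept model, in which $\beta$ is easily estimated however small the random effect is. The information for $\theta$ vanishes as $\theta\to0$.

### 1.3. Example 3

The size of a random effect in a binary regression may depend on covariates (Heagerty and Kurland, 2001). With $\Phi$ the normal distribution function, a semiparametric model of this kind is

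$$\mathrm{pr}(Y_{ij}=1\mid X_{ij},Z_{ij},b_i)=\Phi\{\gamma X_{ij}+\theta(Z_{ij})\,b_i\}, \tag{2}$$

where the responses are independent given $b_i$ and the covariates. The target is the regression coefficient $\gamma$.

Efficiency results for clustered data, including those of Wang *et al.* (2005) and Cheng *et al.* (2014), deal with non-degenerate nuisance information. Without that property the natural benchmark is the Hellinger modulus $\omega$ of Donoho and Liu (1991). For linear functionals on convex models, $\omega(n^{-1/2})$ is the minimax rate; see also Polyanskiy and Wu (2021). Cai and Low (2004) and Juditsky and Nemirovski (2020) extended this theory to finite unions of convex sets.

The models above are not of that form. For them, the best general bound that we know comes from estimating the whole density (Birgé, 1983), and it is $\omega(Cn^{-s/(2s+1)})$. We improve this to $\omega(Cn^{-2s/(4s+1)})$ and prove that the new argument of $\omega$ is of the best possible order.

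That positive information need not yield a root-$n$ estimator is known from Ritov and Bickel (1990), Birgé and Massart (1995) and Robins *et al.* (2009). In their examples enough smoothness restores the parametric rate. Failure at every smoothness is known for norms of a regression function (Lepski *et al.*, 1999). Here it occurs for an ordinary coefficient in an analytic likelihood.

Section 2 gives the general upper bound. Section 3 shows that constant functions determine the modulus up to a logarithm, which turns the bound into a comparison of sample sizes. Section 4 gives lower bounds in examples 2 and 3. Complete proofs are in Appendix A.

## 2. The general upper bound

We observe independent copies $(\tilde Y_i,\tilde X_i,\tilde Z_i)$, $i=1,\dots,n$, with $\tilde Z_i\in[0,1]^m$ and $m$ fixed. The *design* $G$ is the distribution of $(\tilde X,\tilde Z)$. Given the covariates, $\tilde Y$ has a positive, jointly measurable density $p(y\mid x,\tilde\eta,\mathcal B)$ with respect to a $\sigma$-finite measure, evaluated at $x=\tilde X$ and
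$$\tilde\eta=\theta(\tilde Z)=(\theta(Z_1),\dots,\theta(Z_m))^{\rm T}.$$

The parameter $\mathcal B$ lies in a compact Euclidean set $\mathbb B$. Fix $s>1$ and $L>0$, and put $S=\lceil s\rceil$. Let $\|\theta\|_{(s)}$ be the largest of the supremum norms of $\theta,\dots,\theta^{(S-1)}$ and the Hölder constant of $\theta^{(S-1)}$ with exponent $s-S+1$. The function lies in $\Theta=\{\theta:\|\theta\|_{(s)}\le L\}$. Write
$$\varepsilon_n=n^{-2s/(4s+1)}.$$
The positive constants $c$ and $C$ may change from line to line but never depend on $n$ or on the true parameter.

Let $h(p,p')=\|p^{1/2}-p'^{1/2}\|_2$. We assume the following, uniformly in $x$, in $\mathcal B,\mathcal B'\in\mathbb B$ and in $\tilde\eta,\tilde\eta'\in[-L,L]^m$.

*Condition 1.* $h\{p(\cdot\mid x,\tilde\eta,\mathcal B),p(\cdot\mid x,\tilde\eta',\mathcal B')\}\le C(|\tilde\eta-\tilde\eta'|+|\mathcal B-\mathcal B'|)$.

*Condition 2.* Write $p_{\tilde\eta}=p(\cdot\mid x,\tilde\eta,\mathcal B)$, with gradient $\dot p_{\tilde\eta}$ in $\tilde\eta$. For $|\tilde\eta'-\tilde\eta|\le c$,
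$$\int\{p_{\tilde\eta'}-p_{\tilde\eta}-(\tilde\eta'-\tilde\eta)^{\rm T}\dot p_{\tilde\eta}\}^2/p_{\tilde\eta}\le C|\tilde\eta'-\tilde\eta|^4 .$$

Both are upper bounds on derivatives. Neither requires identifiability or positive information.

Let $H\{(\mathcal B,\theta),(\mathcal B',\theta')\}$ be the $L_2(G)$-norm of the distance $h$ between the two conditional densities. The modulus is
$$\omega(t)=\sup[\,|\mathcal B-\mathcal B'|:H\{(\mathcal B,\theta),(\mathcal B',\theta')\}\le t\,].$$
The *minimax error* $R_n$ is the infimum of those $r$ for which some estimator satisfies $\mathrm{pr}(|\hat{\mathcal B}-\mathcal B|>r)\le\frac14$ throughout $\mathbb B\times\Theta$. In this definition the estimator may use $G$.

### 2.1. Estimation: tests between nearly convex cells

Cover $\mathbb B$ by a minimal number of closed balls of radius $\varepsilon_n$. Cover $\Theta$ by a minimal number of closed supremum-norm balls of the much larger radius $\varepsilon_n^{1/2}$. A *cell* is the intersection of $\mathbb B\times\Theta$ with a product of one ball of each kind.

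For a probability measure $\pi$ on a cell, put
$$p_{\pi i}=\int p\{\cdot\mid\tilde X_i,\theta(\tilde Z_i),\mathcal B\}\,{\rm d}\pi(\mathcal B,\theta).$$
For each unordered pair of cells $K,K'$, choose measures $\pi$ on $K$ and $\pi'$ on $K'$ that attain

$$d^2(K,K')=\min_{\pi,\pi'}\;n^{-1}\sum_{i=1}^nh^2(p_{\pi i},p_{\pi'i}). \tag{3}$$

Fix a large constant $A$. Say that $K'$ *eliminates* $K$ if
$$d(K,K')\ge A\varepsilon_n\quad\text{and}\quad\prod_ip_{\pi'i}(\tilde Y_i)\ge\prod_ip_{\pi i}(\tilde Y_i).$$
Let $\hat{\mathcal B}$ be a fixed parameter value from the first cell that is not eliminated, or an arbitrary value if there is no such cell. The construction does not use $G$.

### 2.2. Result 1: a bound for every design

*Assume conditions 1 and 2 and $s>1$. For $A$ sufficiently large there is a constant $C$, not depending on $G$, such that*
$$\sup_{G,\mathcal B,\theta}\mathrm{pr}\{|\hat{\mathcal B}-\mathcal B|>\omega(C\varepsilon_n)\}\to0,$$
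*where $\omega$ is the modulus under $G$. For all large $n$ and every design,*

$$\tfrac12\,\omega(n^{-1/2}/3)\le R_n\le\omega(C\varepsilon_n). \tag{4}$$

The proof is given in Appendices A.1 and A.2.

*Remark 1.* On a ball of radius $\varepsilon^{1/2}$ in $\Theta$, the model is within $O(\varepsilon)$ of its convex hull. The logarithm of the number of balls is of order $\varepsilon^{-1/(2s)}$, and equating this to $n\varepsilon^2$ gives $\varepsilon_n$. The procedure need not locate $\theta$, so it is unaffected by non-identifiability as in example 1.

## 3. Comparison with the parametric case

Let $\omega_0$ and $R_n^0$ be the modulus and the minimax error when $\theta$ is restricted to be an unknown constant in $[-L,L]$. We need two further conditions.

*Condition 3.* The $L_2$-valued map $\tilde\eta\mapsto p^{1/2}(\cdot\mid x,\tilde\eta,\mathcal B)$ has a holomorphic extension to a fixed complex neighbourhood of $[-L,L]^m$, bounded uniformly in $x$ and $\mathcal B$.

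*Condition 4.* $G\ge c\,G_X\otimes\mu^{\otimes m}$ for some probability measure $\mu$ on $[0,1]$, where $G_X$ is the distribution of $\tilde X$.

Condition 4 holds if the density of $\tilde Z$ given $\tilde X$ is bounded away from 0 on $[0,1]^m$. Conditions 1–3 hold for responses with finitely many values whose probabilities are bounded away from 0, are Lipschitz in $\mathcal B$ and have bounded holomorphic extensions in $\tilde\eta$, all uniformly. This covers examples 1 and 3 with bounded covariates.

### 3.1. Result 2: constant functions determine the modulus

*Under conditions 3 and 4, for $0<t\le\frac12$,*

$$\omega_0(t)\le\omega(t)\le\omega_0\{Ct\log^{m/2}(1/t)\}. \tag{5}$$

*Under conditions 1–4 with $s>1$, there is a constant $C$ such that, for all $n\ge2$,*

$$R_N\le2R_n^0\qquad\text{whenever}\qquad N\ge C\,(n\log^mn)^{1+1/(4s)}. \tag{6}$$

The proof is given in Appendix A.3.

*Remark 2.* The proof shows that, if two semiparametric models are close, then they are also close for some cluster with $Z_1=\dots=Z_m$, even when such clusters never occur. No regularity of the parametric model is used, so the comparison (6) also applies when $R_n^0$ is slower than $n^{-1/2}$. Estimating the whole density would give the exponent $1+1/(2s)$.

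## 4. Examples

In this section $m\ge2$, and the $Z_{ij}$ are independent of each other and of all other variables, with common distribution $\mu$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$, and put $\kappa=4S+1$.

### 4.1. The Gaussian random-effects model

Consider model (1) with $\mathcal B=\beta\in[\frac12,2]$ and $\theta\in\Theta$.

#### 4.1.1. Result 3: the exponent cannot be improved

*For every $s>1$ and $m\ge2$, the following statements hold for all large $n$.*

(a) *Conditions 1–4 hold. Uniformly in $\mu$, we have $\omega(t)\le Ct$ and $R_n^0\asymp n^{-1/2}$, and the efficient information for $\beta$ is at least $c$ at every $(\beta,\theta)$.*

(b) *If $\mu$ is uniform on $[0,1]$, then*

$$c\,\varepsilon_n(\log n)^{-\kappa}\le R_n\le C\varepsilon_n. \tag{7}$$

(c) *There is a distribution $\mu_n$, uniform on a finite union of intervals of total length $\frac12$, for which $c\varepsilon_n\le R_n\le C\varepsilon_n$.*

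The proof is given in Appendices A.4 and A.5. By part (b), the exponent $1+1/(4s)$ in expression (6) cannot be lowered, even for one fixed design. By part (c), $\varepsilon_n$ cannot be replaced in result 1 by any sequence of smaller order.

*Remark 3.* The marginal variance determines $\beta+\|\theta\|^2$, and $\|\theta\|^2$ is the norm of the within-cluster covariance $\theta(z)\theta(z')$. If $\theta$ changes sign often, this covariance is undetectable, like a weak spike in a random matrix (Onatski *et al.*, 2013). A continuous function must pass through 0 to change sign, however, and at its zeros the variance $\beta+\theta^2(z)$ reveals $\beta$. Our construction hides true zeros among near zeros. It combines random signs (Ingster and Suslina, 2003) with moment matching (Lepski *et al.*, 1999; Cai and Low, 2011).

Now let $\mu$ be uniform. Appendix A.4 shows that Lin and Carroll's local information satisfies
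$$|\Omega(z)|\asymp\|\theta\|^2+\theta^2(z),$$
and that the information operator for $\theta$ is invertible whenever $\theta\ne0$. Thus $\min_z|\Omega(z)|\asymp\|\theta\|^2$, and we can ask how large this quantity must be. Let $R_n(\lambda)$ be the minimax error under the extra restriction $\|\theta\|^2\ge\lambda$.

#### 4.1.2. Result 4: the nuisance information needed for a root-$n$ rate

*In model (1), let $s>1$, $m\ge2$, $\mu$ be uniform and $0\le\lambda\le L^2/16$. For all large $n$, the following statements hold.*

(a) *If $\lambda\le c\varepsilon_n(\log n)^{-\kappa}$, then $R_n(\lambda)$ satisfies the bounds (7).*

(b) *If $\lambda\ge C\varepsilon_n$, then*

$$R_n(\lambda)\asymp n^{-1/2}+(n\lambda)^{-4s/(4s+1)}. \tag{8}$$

*Consequently $R_n(\lambda_n)=O(n^{-1/2})$ if and only if $\liminf n^{1/2-1/(8s)}\lambda_n>0$.*

The proof is given in Appendices A.5 and A.6. Table 1 shows the case of two derivatives. The exponent jumps from $4/9$ to $40/81$ while $\lambda$ changes by only a logarithmic factor.

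**Table 1.** Minimax error for $\beta$ in model (1) with $s=2$ and uniform design

| Lower bound $\lambda$ on $\lVert\theta\rVert^2$ | Order of $R_n(\lambda)$ |
|---|---|
| $\lambda\le cn^{-4/9}(\log n)^{-9}$ | $n^{-4/9}$, up to logarithms |
| $\lambda=Cn^{-4/9}$ | $n^{-40/81}$ |
| $Cn^{-4/9}\le\lambda\le n^{-7/16}$ | $(n\lambda)^{-8/9}$ |
| $\lambda\ge n^{-7/16}$ | $n^{-1/2}$ |

*Remark 4.* Requiring $\theta$ to be positive, so that it is a standard deviation, does not restore the root-$n$ rate. Appendix A.6 gives the lower bound $cn^{-4s/(8s+1)}$ over positive functions. We do not claim that this bound is sharp.

### 4.2. The probit random-effects model

Consider model (2) with $b_i$ standard normal, $\mathcal B=\gamma\in[\frac12,2]$ and $\theta\in\Theta$. Let the $X_{ij}$ be independent randomized treatment indicators, equal to $\pm1$ with probability $\frac12$.

#### 4.2.1. Result 5: the regression coefficient

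*For every $s>1$ and $m\ge2$, this model has $\omega(t)\le Ct$ and $R_n^0\asymp n^{-1/2}$, and parts (b) and (c) of result 3 hold for $\gamma$.*

The proof is given in Appendix A.7.

## 5. Discussion

Under conditions 1–4, a twice-differentiable function raises the sample size needed for a given worst-case accuracy by at most the power $9/8$, up to logarithms, and two simple random-effects models incur this cost. There is no conflict with the pointwise theory of Lin and Carroll (2006). The lower bounds show that its root-$n$ conclusion cannot be made uniform by any estimator without some further assumption, such as one on the nuisance information. Result 4 gives the exact order of that assumption in one model.

Result 1 is a worst-case guarantee, and particular likelihoods may allow the faster rate on the left of expression (4). Its estimator is a theoretical construction that compares more than polynomially many cells. The estimator behind result 4(b), in contrast, needs only an eigenvector and a $U$-statistic. We have not determined the correct power of the logarithm in expression (7), or the rate in the logarithmic window between the two parts of result 4.

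## Appendix A: Technical arguments

We use the following standard facts.

(i) The set $\Theta$ is convex and compact in the supremum norm, and the logarithm of its covering number at radius $t\le 2$ is at most $Ct^{-1/s}$ (van der Vaart and Wellner (1996), theorem 2.7.1).

(ii) If $J\ge1$ and $\|f^{(l)}\|_\infty\le MJ^l$ for $0\le l\le S$, then $\|f\|_{(s)}\le2MJ^s$.

(iii) The total variation distance satisfies ${\rm TV}\le h\le(\chi^2)^{1/2}$.

(iv) Suppose that two priors fix the parameter at $\mathcal B$ and at $\mathcal B'$, and that the resulting laws of the sample have ${\rm TV}<\frac12$. Then the minimax error is at least $|\mathcal B-\mathcal B'|/2$. Indeed, a smaller error would give an event with probability at least $\frac34$ under one law and at most $\frac14$ under the other.

### A.1. Two key lemmas

*Lemma 1.* Let $\pi$ be a probability measure on a cell, let $\mathcal B_*$ be any parameter value in that cell, and put $\bar\theta=\int\theta\,{\rm d}\pi\in\Theta$. Then, for every $i$,
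$$h[p_{\pi i},\,p\{\cdot\mid\tilde X_i,\bar\theta(\tilde Z_i),\mathcal B_*\}]\le C_1\varepsilon_n .$$

*Proof.* By condition 1 and joint convexity of $h^2$, replacing $\mathcal B$ by $\mathcal B_*$ inside the mixture moves it by at most $C\varepsilon_n$. Next apply condition 2 with $\tilde\eta=\bar\theta(\tilde Z_i)$ and $\tilde\eta'=\theta(\tilde Z_i)$, for which $|\tilde\eta'-\tilde\eta|^2\le4m\varepsilon_n$. The linear term integrates to 0 under $\pi$. By Jensen's inequality, the $\chi^2$-divergence of the modified mixture from $p_{\tilde\eta}$ is at most $C\varepsilon_n^2$. ∎

Let $H_n$ be the distance $H$ with $G$ replaced by the empirical design $G_n$.

*Lemma 2.* Fix $M>0$. With probability tending to 1 uniformly in $G$, every pair of points of $\mathbb B\times\Theta$ with $H_n\le M\varepsilon_n$ has $H\le2M\varepsilon_n$.

*Proof.* Put $r=2M\varepsilon_n$. Let $\mathcal F$ consist of all functions
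$$f(x,\tilde z)=t\,h[p\{\cdot\mid x,\theta(\tilde z),\mathcal B\},p\{\cdot\mid x,\theta'(\tilde z),\mathcal B'\}],\qquad0\le t\le1,$$
that satisfy $Gf^2\le r^2$. They are bounded by $2^{1/2}$. By condition 1 and fact (i), $\mathcal F$ contains supremum-norm nets of mesh $2^{1-j}$ and size at most $\exp(C2^{j/s})$, for $j\ge0$. The first net can be taken to be $\{0\}$.

If $f$ and $g$ are successive approximations to a member of $\mathcal F$ at level $j$, then
$$\|f^2-g^2\|_\infty\le C2^{-j},\qquad G(f^2-g^2)^2\le C4^{-j}r^2.$$
Apply Bernstein's maximal inequality at each level and sum. Because $s>1$,
$$E\sup_{\mathcal F}|(G_n-G)f^2|\le C\sum_{j\ge1}2^{-j}\{r(2^{j/s}/n)^{1/2}+2^{j/s}/n\}\le C(rn^{-1/2}+n^{-1}).$$
The right-hand side is $o(r^2)$, so the supremum is at most $r^2/2$ with probability tending to 1.

On that event take any pair with $H>r$, and choose $t=r/H$. Then $Gf^2=r^2$, and therefore $H_n^2\ge G_nf^2\ge r^2/2>M^2\varepsilon_n^2$. ∎

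### A.2. Proof of result 1

Cells are compact. By condition 1 the criterion in equation (3) is weakly continuous in $(\pi,\pi')$. Hence minimizers exist, and by the measurable maximum theorem they can be chosen measurably in the covariates. The number of cells is at most $\exp(C_2n\varepsilon_n^2)$, since $\varepsilon_n^{-1/(2s)}=n\varepsilon_n^2$.

Condition on the covariates. Let $K$ be a cell that contains the true value $(\mathcal B_0,\theta_0)$, and let $p_i^*$ be the true conditional densities. For another cell $K'$, write $p_i=p_{\pi i}$ and $p_i'=p_{\pi'i}$ for the minimizers, and $d=d(K,K')$.

We use the argument of Le Cam and Birgé for testing convex sets (Le Cam, 1986). The pair $(\pi,\pi')$ maximizes $n^{-1}\sum_i\int(p_ip_i')^{1/2}$, and the maximum is $1-d^2/2$. Mix $\pi$ with mass $t$ at the true value. By concavity the difference quotients of the integrands increase as $t\downarrow0$, so monotone convergence gives
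$$n^{-1}\sum_i\int p_i^*(p_i'/p_i)^{1/2}\le1-d^2/2 .$$
By Markov's inequality and the inequality between arithmetic and geometric means,
$$\mathrm{pr}\Big\{\prod_ip_i'(\tilde Y_i)\ge\prod_ip_i(\tilde Y_i)\Big\}\le\prod_i\int p_i^*(p_i'/p_i)^{1/2}\le\exp(-nd^2/2).$$
Thus $K$ is eliminated with probability at most $\exp\{(C_2-A^2/2)n\varepsilon_n^2\}$, which tends to 0 if $A^2>2C_2$.

Suppose that $K$ survives. Of two cells at distance at least $A\varepsilon_n$, at least one is eliminated. The selected cell is therefore within $A\varepsilon_n$ of $K$. By lemma 1 there are $\theta',\theta''\in\Theta$ with
$$H_n\{(\hat{\mathcal B},\theta'),(\mathcal B_0,\theta'')\}\le(A+2C_1)\varepsilon_n .$$
On the event in lemma 2 it follows that $|\hat{\mathcal B}-\mathcal B_0|\le\omega\{2(A+2C_1)\varepsilon_n\}$.

For the lower bound, two parameter points with $H\le n^{-1/2}/3$ give sample laws with ${\rm TV}\le n^{1/2}H\le\frac13$, and fact (iv) applies. ∎

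### A.3. Proof of result 2

The first inequality in expression (5) is immediate. Suppose that $H\{(\mathcal B,\theta),(\mathcal B',\theta')\}\le t$. Let $\mathcal H=L_2(G_X\otimes{\rm d}y)$, and define the $\mathcal H$-valued function
$$F(\tilde z)=p^{1/2}\{\cdot\mid\cdot,\theta(\tilde z),\mathcal B\}-p^{1/2}\{\cdot\mid\cdot,\theta'(\tilde z),\mathcal B'\}.$$
By condition 4, $\int\|F\|_{\mathcal H}^2\,{\rm d}\mu^{\otimes m}\le Ct^2$.

By condition 3 the Chebyshev coefficients of $p^{1/2}$ in $\tilde\eta$ decay geometrically. Truncation at degree $q$ in each coordinate gives a function $F_q$ with
$$\sup_{\tilde z}\|F-F_q\|_{\mathcal H}\le C\exp(-cq).$$
In each of its $m$ arguments, $F_q$ lies in the span of $1,\theta,\dots,\theta^q,\theta',\dots,\theta'^q$.

Restrict this span to the support of $\mu$. Its members are continuous, so the $L_2(\mu)$-norm is a norm on it. Let $g_1,\dots,g_D$ be an orthonormal basis, with $D\le2q+1$. Since $\int\sum_lg_l^2\,{\rm d}\mu=D$, some $z_*$ in the support satisfies $\sum_lg_l^2(z_*)\le D$. This is the usual averaging bound for a Christoffel function.

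Expand $F_q$ in the product basis. The Cauchy–Schwarz inequality gives
$$\|F_q(z_*,\dots,z_*)\|_{\mathcal H}^2\le D^m\int\|F_q\|_{\mathcal H}^2\,{\rm d}\mu^{\otimes m}.$$
With $q=\lceil c^{-1}\log(1/t)\rceil$ we obtain $\|F(z_*,\dots,z_*)\|_{\mathcal H}\le Ct\log^{m/2}(1/t)$. The left-hand side is the distance $H$ between the model with parameter $\mathcal B$ and constant function $\theta(z_*)$ and the model with parameter $\mathcal B'$ and constant function $\theta'(z_*)$. This proves expression (5).

If $N$ is as in expression (6) with a large enough constant, then $C\varepsilon_N\log^{m/2}N\le n^{-1/2}/3$. Result 1, expression (5) and the two-point bound in the parametric model give
$$R_N\le\omega_0(n^{-1/2}/3)\le2R_n^0.\qquad∎$$

### A.4. Proof of result 3(a)

Given $\tilde Z$, the response is normal with mean 0 and covariance $\Sigma=\beta I+\tilde\eta\tilde\eta^{\rm T}$. The eigenvalues of $\Sigma$ lie in $[\frac12,2+mL^2]$. Write $\phi_\Sigma$ for the density and $|\cdot|$ for the Frobenius norm.

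Condition 1 holds because the Fisher information is bounded. The second derivatives of $\phi_\Sigma$ in $\tilde\eta$ are polynomials in $y$ times $\phi_\Sigma$. Also $\phi_{\Sigma'}^2/\phi_\Sigma$ has uniformly Gaussian tails when $\Sigma'\le\frac32\Sigma$. Condition 2 therefore follows from Taylor's formula. Condition 3 holds because the real part of $\Sigma^{-1}$ stays uniformly positive definite under small complex perturbations of $\tilde\eta$. Condition 4 is immediate.

For any statistic $T$ and laws $P,P'$,
$$|PT-P'T|\le h(P,P')\,(2PT^2+2P'T^2)^{1/2}.$$
Taking $T=Y_jY_k$ gives $|\Sigma-\Sigma'|\le Ch(\phi_\Sigma,\phi_{\Sigma'})$. Put $\Delta=\|\theta\|^2-\|\theta'\|^2$. Then

$$E(\Sigma_{11}-\Sigma_{11}')^2\ge(\beta-\beta'+\Delta)^2,\qquad E(\Sigma_{12}-\Sigma_{12}')^2=\|\theta\|^4+\|\theta'\|^4-2\langle\theta,\theta'\rangle^2\ge\Delta^2. \tag{9}$$

Hence $|\beta-\beta'|\le CH$, so $\omega(t)\le Ct$. With result 1, this gives the upper bounds in parts (b) and (c).

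For constant $\theta$, the average of $(Y_{i1}-Y_{i2})^2/2$ is unbiased for $\beta$ with variance at most $8/n$. A two-point comparison with $\theta$ fixed gives the matching lower bound for $R_n^0$.

Along the path $(\beta+t,\theta+tv)$ the information is $\frac12E\,{\rm tr}\{(\Sigma^{-1}\dot\Sigma)^2\}\asymp E|\dot\Sigma|^2$. Moreover
$$E|\dot\Sigma|^2\ge(E\dot\Sigma_{11})^2+E\dot\Sigma_{12}^2\ge(1+2\langle\theta,v\rangle)^2+4\langle\theta,v\rangle^2\ge\tfrac12 .$$
The infimum over $v$ is the efficient information, which is therefore bounded below. ∎

Two similar calculations justify the statements before result 4. With $\beta$ fixed, $E\dot\Sigma_{12}^2\ge2\|\theta\|^2\|v\|^2$, so the information operator for $\theta$ is coercive when $\theta\neq0$. For the uniform design, $-\Omega(z)$ is the sum over $j$ of the information for $\eta_j$ given $Z_j=z$. Its order follows from $|\partial\Sigma/\partial\eta_j|^2=2|\tilde\eta|^2+2\eta_j^2$.

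### A.5. Lower bounds in results 3(b), 3(c) and 4(a)

Let $\Sigma_0$ have eigenvalues bounded away from 0 and $\infty$, and let $D$ and $D'$ be small symmetric matrices. Gaussian integration gives

$$\int\frac{\phi_{\Sigma_0+D}\,\phi_{\Sigma_0+D'}}{\phi_{\Sigma_0}}=\det(I-\Sigma_0^{-1}D\Sigma_0^{-1}D')^{-1/2}\le1+\tfrac12{\rm tr}(\Sigma_0^{-1}D\Sigma_0^{-1}D')+C|D|^2|D'|^2. \tag{10}$$

Let $Q$ be the sample law with covariance $\Sigma_0(\tilde Z)$, and let $\bar P$ be a mixture of sample laws with covariances $\Sigma_0(\tilde Z)+D(\tilde Z)$. With $D$ and $D'$ drawn independently from the prior, expression (10) yields

$$1+\chi^2(\bar P,Q)\le E\exp\big[n\,E_{\tilde Z}\{\tfrac12{\rm tr}(\Sigma_0^{-1}D\Sigma_0^{-1}D')+C|D|^2|D'|^2\}\big]. \tag{11}$$

*Lemma 3.* Partition $[0,1]$ into intervals $T_l$. Fix $\beta\in[\frac12,2]$ and a function $\theta$ with $|\theta|\le a$, and put $V=\beta+\theta^2$. Let $\bar P$ be the sample law in model (1) when $\theta$ is multiplied by independent random signs $\sigma_l$ on the $T_l$. Let $Q$ be the law under which, given the covariates, the $Y_{ij}$ are independent $N\{0,V(Z_{ij})\}$. If
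$$\tau=na^4\sum_l\mu(T_l)^2+na^8$$
is sufficiently small, then $\chi^2(\bar P,Q)\le C\tau$.

*Proof.* Use expression (11) with $\Sigma_0={\rm diag}\{V(Z_j)\}$. The matrix $D$ has zero diagonal and $|D|\le ma^2$. The expected trace term equals $\binom m2W^2$, where
$$W=\sum_l\sigma_l\sigma_l'u_l,\qquad u_l=\int_{T_l}\theta^2V^{-1}\,{\rm d}\mu\le2a^2\mu(T_l).$$
For a sum of independent signs, $E\exp(tW^2)\le(1-2t\sum_lu_l^2)^{-1/2}$ whenever $0\le2t\sum_lu_l^2<1$. Take $t=n\binom m2$. ∎

From now on let $J=\lceil n^{1/(4s+1)}\rceil$. Divide $[0,1]$ into $J$ equal *bins*, each with local coordinate $t\in[0,1]$. Note that $nJ^{-4s-1}\le1$ and $nJ^{-8s}\to0$.

*Proof of result 3(c).* Let $\psi:[0,1]\to[0,1]$ be infinitely differentiable, equal to 1 on $[\frac14,\frac34]$ and to 0 near the end points. Let $\mu_n$ be uniform on the middle halves of the bins. Put $\delta=c_0J^{-2s}$ and $\beta=1-\delta$, and on bin $k$ let $\theta=\sigma_k\delta^{1/2}\psi(t)$.

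By fact (ii), $\|\theta\|_{(s)}\le L/2$ for small $c_0$. On the support of $\mu_n$ we have $V=1$, so $Q$ is model (1) with $\beta=1$ and $\theta=0$. Lemma 3 applies with $\tau\le c_0^2+o(1)$. For small $c_0$, fact (iv) gives $R_n\ge\delta/2$. ∎

*Proof of results 3(b) and 4(a).* Put
$$q=\lceil2\log n\rceil,\qquad\delta=J^{-2s}q^{-\kappa},\qquad a^2=\delta q^2,$$
so that $na^4/J\le q^{4-2\kappa}$ and $na^8\to0$.

*Step 1: two distributions of depths.* Let $\xi+q$ be binomial$(2q,\frac12)$. Each parity of $\xi$ has probability $\frac12$. For $\iota\in\{0,1\}$, let $\nu_\iota$ be the law of $w=\xi^2$ given $\xi\equiv\iota\pmod2$.

A difference of order $2q$ annihilates polynomials of lower degree. Thus $E\{(-1)^\xi\xi^{2l}\}=0$ for $l<q$, and $\nu_0$ and $\nu_1$ have the same moments of orders below $q$.

Under $\nu_\iota$, either $w=\iota$ or $4\le w-\iota\le q^2$. Since $\mathrm{pr}(|\xi|=1)\ge\mathrm{pr}(\xi=0)\ge1/(2q+1)$, we have $\nu_\iota(w=\iota)\ge1/(2q)$.

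*Step 2: the priors.* Let $\zeta:[0,1]\to[0,1]$ be infinitely differentiable, equal to 1 near the end points and to 0 near $\frac12$, with $\int\zeta^2\ge\frac12$. Under hypothesis $\iota$, put $\beta=1+\iota\delta$ and draw $w_1,\dots,w_J$ independently from $\nu_\iota$. On bin $k$ define
$$\theta^2=\delta\big[(2-\iota)\zeta^2(t)+(w_k-\iota)\{1-\zeta^2(t)\}\big].$$
The marginal variance is then

$$V=\beta+\theta^2=1+\delta\big[2\zeta^2(t)+w_k\{1-\zeta^2(t)\}\big]. \tag{12}$$

This is the same affine function of $w_k$ under both hypotheses.

Call the midpoint of bin $k$ a *cut* if $w_k=\iota$. The cuts divide $[0,1]$ into intervals $T_l$. Give $\theta$ an independent random sign on each interval.

We check that $\theta\in\Theta$. In a bin with a cut, $|\theta|=\{\delta(2-\iota)\}^{1/2}\zeta$ vanishes near the midpoint, so a change of sign there preserves smoothness. In any other bin, $\theta^2/\delta$ lies in $[1,q^2]$ and its $t$-derivatives up to order $S$ are $O(q^2)$. Those of its square root are therefore $O(q^{2S})$. Near every bin boundary, $|\theta|$ equals the same constant. Fact (ii) now gives
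$$\|\theta\|_{(s)}\le C\delta^{1/2}q^{2S}J^s=Cq^{-1/2}\to0 .$$
We also have $\theta^2\le a^2$, $0\le V-1\le a^2$ and $\|\theta\|^2\ge\delta/2$.

*Step 3: the covariances are undetectable.* The sum $\sum_l\mu(T_l)^2$ is the probability that no cut separates two independent uniform points. For each $r\ge0$, the probability that exactly $r$ midpoints lie between the points is at most $2/J$. Hence
$$E\sum_l\mu(T_l)^2\le\frac2J\sum_{r\ge0}\Big(1-\frac1{2q}\Big)^r=\frac{4q}J .$$
In lemma 3 we thus have $E\tau\le4q^{5-2\kappa}+na^8\to0$.

Let $\bar P_\iota$ be the sample law under prior $\iota$. Let $\bar Q_\iota$ be the mixture over $w_1,\dots,w_J$ of the laws with independent responses and variances (12). Apply lemma 3 given the $w_k$ and average, using ${\rm TV}\le1$ where $\tau$ is not small. This gives ${\rm TV}(\bar P_\iota,\bar Q_\iota)\to0$.

*Step 4: the variances do not separate the hypotheses.* Given the covariates, both $\bar Q_0$ and $\bar Q_1$ factorize over bins. Consider a bin with $M$ observations. Their variances are $1+x_l(w)$, $l=1,\dots,M$, where $x_l$ is affine in $w$ and $0\le x_l\le a^2$.

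Let $f_0$ and $f_1$ be the two mixture densities for this bin, let $f$ be the standard normal density on $\mathbb R^M$, and put $\nu=\nu_0-\nu_1$. By the identity in expression (10),
$$\int\frac{(f_0-f_1)^2}f=\iint\Gamma(1;w,w')\,{\rm d}\nu(w)\,{\rm d}\nu(w'),$$
where
$$\Gamma(u;w,w')=\prod_{l=1}^M\{1-u\,x_l(w)x_l(w')\}^{-1/2}.$$

The coefficient of $u^r$ in $\Gamma$ is non-negative, and it is a polynomial of degree at most $r$ in $w$. By step 1, the terms with $r<q$ integrate to 0. For large $n$ the remaining terms sum to at most
$$3^{-q}\Gamma(3;w,w')\le3^{-q}\exp(3Ma^4).$$
The measure $|\nu|$ has total mass 2. The Cauchy–Schwarz inequality therefore gives ${\rm TV}(f_0,f_1)\le3^{-q/2}\exp(3Ma^4/2)$.

The count $M$ is binomial$(mn,1/J)$. Summing over bins and averaging over the covariates, we obtain
$${\rm TV}(\bar Q_0,\bar Q_1)\le J3^{-q/2}\exp(Cna^4/J)\le CJ/n\to0 .$$

Steps 3 and 4 show that ${\rm TV}(\bar P_0,\bar P_1)\to0$. By fact (iv), $R_n(\lambda)\ge\delta/2$ for every $\lambda\le\delta/2$, and $\delta\asymp\varepsilon_n(\log n)^{-\kappa}$. The upper bound in result 4(a) holds because $R_n(\lambda)\le R_n$. ∎

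### A.6. Proof of result 4(b)

*Upper bound.* For an integer $J$, let $\Psi_J(z)$ be the vector of piecewise Legendre polynomials of degree below $S$ on $J$ equal bins, normalized to be orthonormal. Put $t_J=\int\theta\Psi_J$. Then
$$|\Psi_J(z)|^2\le CJ,\qquad0\le\|\theta\|^2-|t_J|^2\le CJ^{-2s}.$$
For a function $g$ of unit norm in the span of $\Psi_J$, put
$$A_i(g)=Y_{i1}Y_{i2}\,g(Z_{i1})\,g(Z_{i2}).$$
It has mean $\langle g,\theta\rangle^2$, and $E|A_i(g)|^k\le k!\,C^kJ^{k-2}$ for $k\ge2$.

Split the sample in half, and take $J=\lceil n^{1/(4s+1)}\rceil$. Let $\hat g$ maximize the average of $A_i(g)$ over the first half. This average is a quadratic form in $g$. Apply Bernstein's inequality on a $\frac14$-net of the unit sphere, of size at most $9^{SJ}$. With probability tending to 1, the average differs from its mean, uniformly in $g$, by at most
$$C\{(J/n)^{1/2}+J^2/n\}\le C\varepsilon_n.$$
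On this event $\alpha=\langle\hat g,\theta\rangle$ satisfies
$$\alpha^2\ge\|\theta\|^2-C\varepsilon_n\ge\|\theta\|^2/2,$$
provided that $\lambda/\varepsilon_n$ exceeds a sufficiently large constant.

Now condition on the first half and use the second, with a quadratic estimator of the type of Bickel and Ritov (1988). Put
$$J'=\lceil(n\lambda)^{2/(4s+1)}\rceil,\qquad W_i=Y_{i1}Y_{i2}\,\hat g(Z_{i1})\,\Psi_{J'}(Z_{i2}).$$
Then $EW_i=\alpha t_{J'}$ and $EW_iW_i^{\rm T}\le CI$. Let $U$ be the average of $W_i^{\rm T}W_l$ over $i\ne l$, and let $\bar A$ be the average of $A_i(\hat g)$. By the Hoeffding decomposition,
$$EU=\alpha^2|t_{J'}|^2,\qquad{\rm var}(U)\le C(\|\theta\|^4/n+J'/n^2).$$
Also $E\bar A=\alpha^2$ and ${\rm var}(\bar A)\le C/n$.

Since $n^{1/2}\lambda\to\infty$, Chebyshev's inequality shows that, with probability at least 0.9, $\bar A\ge\|\theta\|^2/4$ and
$$\big|U/\bar A-\|\theta\|^2\big|\le C\{n^{-1/2}+J'^{1/2}/(n\lambda)+J'^{-2s}\}.$$
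The estimator $\hat\beta=n^{-1}\sum_iY_{i1}^2-U/\bar A$ therefore attains the rate (8).

*Lower bound.* Fixing $\theta\equiv\lambda^{1/2}$ and varying $\beta$ gives $R_n(\lambda)\ge cn^{-1/2}$. This suffices when $\lambda\ge n^{-1/2+1/(8s)}$. We prove the bound $c(n\lambda)^{-4s/(4s+1)}$ over the range
$$n^{-4s/(8s+1)}\le\lambda\le n^{-1/2+1/(8s)},$$
which includes all the remaining cases.

Redefine $J=\lceil(n\lambda)^{2/(4s+1)}\rceil$, and put $a=c_0J^{-s}$ and $\rho=2\lambda^{1/2}$. In the stated range, $a^2\le c_0^2\lambda$. Choose an infinitely differentiable $\psi$ supported in $(-1,1)$ with $\sum_{k\in\mathbb Z}\psi^2(x-k)=1$. For independent random signs $\sigma_k$, let
$$v(z)=a\sum_{k=0}^J\sigma_k\psi(Jz-k).$$
We compare $(\beta,\theta)=(1,\rho)$ with the mixture over $(1-a^2,\rho+v)$. For small $c_0$, all these functions lie in $\Theta$ and are everywhere at least $\lambda^{1/2}$.

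Write $\tilde v=v(\tilde Z)$. In expression (11) we have $\Sigma_0=I+\rho^2\mathbf 1\mathbf 1^{\rm T}$ and
$$D=\rho(\mathbf 1\tilde v^{\rm T}+\tilde v\mathbf 1^{\rm T})+\tilde v\tilde v^{\rm T}-a^2I,\qquad|D|\le C\rho a .$$
Since $|\Sigma_0^{-1}-I|\le C\rho^2$,
$$1+\chi^2\le E\exp(nT/2+Cn\rho^4a^2),\qquad T=E_{\tilde Z}\,{\rm tr}(DD').$$

Fix $\sigma'$. The matrix $E_\sigma D$ has zero diagonal. Its $(j,k)$ entry is at most $a^2$ in absolute value and vanishes unless $|Z_j-Z_k|<2/J$. Hence $|E_\sigma T|\le C\rho^2a^2/J$.

Changing one sign alters $D$ only on an event of probability $O(1/J)$, so it changes $T$ by at most $C\rho^2a^2/J$. Put $x=n\rho^2a^2J^{-1/2}\le4c_0^2$. The exponential moment form of the bounded differences inequality gives
$$1+\chi^2\le\exp(Cx+Cx^2+Cx\rho^2J^{1/2}).$$
Here $\rho^2J^{1/2}\le Cn^{-1/2+1/(4s)}\to0$. For small $c_0$ the divergence is below $\frac14$, and fact (iv) gives $R_n(\lambda)\ge a^2/2$. This proves expression (8). All the functions used are positive, so the choice $\lambda=n^{-4s/(8s+1)}$ proves remark 4.

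The last assertion of result 4 follows from expression (8), because $R_n(\lambda)$ is non-increasing in $\lambda$ and $\varepsilon_n=o(n^{-1/2+1/(8s)})$. ∎

### A.7. Proof of result 5

Let $Y_{ij}^*$ follow model (1) with parameters $(\beta,\theta^*)$, independently of the $X_{ij}$. The indicators of $X_{ij}+Y_{ij}^*>0$ then follow model (2) with
$$\gamma=\beta^{-1/2},\qquad\theta=\beta^{-1/2}\theta^*.$$
The priors in Appendix A.5 have $\beta\to1$ and $\|\theta^*\|_{(s)}\le L/2$. For large $n$ their images lie in the probit parameter set, with values of $\gamma$ at least $c\delta$ apart. Passing to the indicators cannot increase total variation, so both lower bounds carry over.

For the upper bounds, represent every probit model in this way, with latent covariance $\Sigma$. Given $\tilde Z$ and $X_1=X_2=1$, the marginal success probabilities are $\Phi(\Sigma_{jj}^{-1/2})$, $j=1,2$. The derivative of the joint success probability with respect to the latent correlation is a bivariate normal density, which is bounded away from 0 on the relevant compact set. Thus $(\Sigma_{11},\Sigma_{22},\Sigma_{12})$ is a Lipschitz function of these three probabilities.

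Inequalities (9), applied to $(\beta,\theta^*)$, now give $|\gamma-\gamma'|\le CH$. Hence $\omega(t)\le Ct$, and result 1 gives $R_n\le C\varepsilon_n$. For constant $\theta$, minimum distance fitting of the three empirical frequencies estimates $\gamma$ uniformly at rate $n^{-1/2}$. A two-point comparison gives the matching lower bound. ∎
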